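# Rate-optimal recursive estimation of the lag coefficients of stationary and non-stationary GARCH processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a recursive estimator for GARCH$(r,s)$ processes and prove finite-sample bounds for its error. The model must be identifiable, with a positive intercept, known upper bounds on the coefficients, and a known bound below 1 on $\beta_1+\dots+\beta_s$. The initial state must have a finite moment of some positive order. The noise may be dependent and non-stationary. We assume only that its square has conditional mean 1, is uniformly non-degenerate, and has bounded conditional moments of a known order $p\in(1,2]$. The estimates of the lag coefficients then converge almost surely, and in every $L_q$ with the minimax rate $n^{-(1-1/p)}$, whether the process is stationary or explosive. Under either of the two usual stationarity conditions the same holds for the intercept. No stability margin, no condition on an associated ODE and no resetting are needed.**

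## I. Introduction

The ARCH model of Engle [10] and the GARCH model of Bollerslev [3] are standard descriptions of volatility clustering. A GARCH$(r,s)$ process satisfies

$$y_n=\sigma_n\varepsilon_n,\qquad \sigma_n^2=\alpha_0^*+\sum_{i=1}^r\alpha_i^*y_{n-i}^2+\sum_{j=1}^s\beta_j^*\sigma_{n-j}^2. \tag{1}$$

We call $\alpha_0^*$ the intercept and $\vartheta^*=(\alpha_1^*,\dots,\alpha_r^*,\beta_1^*,\dots,\beta_s^*)^T$ the vector of lag coefficients. The full parameter is $\theta^*=(\alpha_0^*,\vartheta^*)$.

Off-line estimation of $\theta^*$ is well developed. The strictly stationary case is treated by Berkes et al. [2], non-stationary models by Francq and Zakoïan [11] and Chan and Ng [6], and dependent noise by Linton et al. [19] and Kandji [16]. These works give limit theorems for i.i.d. or stationary ergodic noise.

Less is known about *on-line* methods, which update the estimate at a fixed cost per observation. Aknouche and Guerbyenne [1] adapted least squares recursions to GARCH models. Self-weighted and robust recursions are studied by Hendrych and Cipra [15], [7], and an adaptive gradient method by Werge and Wintenberger [24].

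Our starting point is Theorem 8.2 of Gerencsér, Orlovits and Torma [13], see also [12]. It concerns a stochastic gradient method with resetting, applied to a stationary process with i.i.d. noise. It assumes that the associated ODE is attracted to $\theta^*$ from the whole truncation domain. It also assumes that the random state matrix satisfies

$$\text{spectral radius of }\mathrm E\,\mathbf A_1^{\otimes q}<1\quad\text{for some even }q\ge6. \tag{2}$$

The conclusion is convergence almost surely and in $L_q$ for this $q$. The rate depends on the ODE, and is $n^{-1/2}$ for the Newton variant. Condition (2) is a large stability margin, and it requires $\mathrm E y_n^{12}<\infty$.

The main contribution of this paper is Theorem 8.1, which removes (2) and the ODE condition by using a different recursion. For the lag coefficients it also removes stationarity and the independence of the noise. We keep identifiability, non-degenerate noise, and a known compact parameter domain on which $\sum_j\beta_j<1$. With four bounded conditional moments of the noise, the rate is $n^{-1/2}$ in *every* $L_q$. With $2p<4$ moments it is $n^{-(1-1/p)}$, which Theorem 9.1 shows to be minimax. We do not know of such bounds in this generality even for off-line estimators.

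The algorithm has two stages that run in parallel.

- The first is a pseudo-linear regression, a scheme applied to GARCH models in [1]. For linear systems its convergence rests on a positive real condition, see Ljung [20], Solo [22] and Lai and Wei [17]. Non-negativity of the $\beta_j^*$ makes that condition automatic. We use weights that preserve it along every trajectory.
- The second is a prefiltered instrumental variable recursion, cf. [21]. Its instruments are made nearly orthogonal to the intercept, which need not be estimable. This stage improves the rate of the first to the optimal one.

Several other devices are borrowed. Self-weighting is used by Ling [18] and in [15]. Growing truncation levels appear in Bubeck et al. [5], and leverage-dependent thresholds in Wang et al. [23]. On-line decorrelation of regressors is due to Deshpande et al. [8]. Inequality (19) is an energy inequality for the LMS algorithm, cf. Hassibi et al. [14].

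## II. The model and the basic assumptions

Let $r,s\ge1$, let $(\varepsilon_n)_{n\ge1}$ be adapted to a filtration $(\mathcal F_n)_{n\ge0}$, and write $\mathrm E_n=\mathrm E[\,\cdot\,|\mathcal F_n]$. Equation (1) holds for $n\ge1$, and $y_1,y_2,\dots$ are observed. The state vector

$$X_n=(y_n^2,\dots,y_{n-r+1}^2,\sigma_n^2,\dots,\sigma_{n-s+1}^2)^T$$

satisfies $X_n=\mathbf A_nX_{n-1}+\mathbf u_n$, where $\mathbf A_n$ and $\mathbf u_n$ are non-negative and affine in $\varepsilon_n^2$. The initial state $X_0$ is $\mathcal F_0$-measurable and unknown. Put

$$C^*(\lambda)=\sum_{i=1}^r\alpha_i^*\lambda^i,\qquad D^*(\lambda)=1-\sum_{j=1}^s\beta_j^*\lambda^j .$$

*Condition 2.1:* For known $A>0$ and $0<B<1$, the parameter $\theta^*$ belongs to

$$\Theta=[0,A]^{r+1}\times\Big\{\beta\in[0,\infty)^s:\ \sum_j\beta_j\le B\Big\}.$$

Moreover $\alpha_0^*>0$, $C^*\neq0$, $\alpha_r^*+\beta_s^*>0$, and $C^*,D^*$ are coprime.

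*Condition 2.2:* For a known $p\in(1,2]$ and some $M,\mu>0$, almost surely for all $n\ge1$,

$$\mathrm E_{n-1}\varepsilon_n^2=1,\qquad \mathrm E_{n-1}|\varepsilon_n|^{2p}\le M,\qquad \mathrm E_{n-1}|\varepsilon_n^2-1|\ge\mu .$$

Moreover $\mathrm E|X_0|^\delta<\infty$ for some $\delta>0$.

Nothing is assumed about $\sum_{i\ge1}\alpha_i^*+\sum_j\beta_j^*$, so the process may be integrated or explosive. For i.i.d. noise, the third requirement of Condition 2.2 says that $\varepsilon_n^2$ is not constant. A strictly stationary solution with i.i.d. noise always has $\sum_j\beta_j^*<1$ and a finite moment of some positive order, see [4], [2].

The next condition is used only for the intercept.

*Condition 2.3:* One of the following holds.

(a) $\sum_{i=1}^r\alpha_i^*+\sum_{j=1}^s\beta_j^*<1$.

(b) The $\varepsilon_n$ are identically distributed, $\varepsilon_n$ is independent of $\mathcal F_{n-1}$, and the top Lyapunov exponent $\inf_n n^{-1}\mathrm E\log\|\mathbf A_n\cdots\mathbf A_1\|$ is negative.

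For i.i.d. noise, (b) is the criterion for the existence of a strictly stationary solution [4].

We shall use identifiability in the following form. Let $l=r+s+1$. For $v\in\mathbb R^{r+s}$ define $f(v)\in\mathbb R^l$ by

$$\sum_{i=1}^lf_i(v)\lambda^i=(1-\lambda)\Big[D^*(\lambda)\sum_{i=1}^rv_i\lambda^i+C^*(\lambda)\sum_{j=1}^sv_{r+j}\lambda^j\Big]. \tag{3}$$

Suppose $f(v)=0$. By coprimeness the two sums in the bracket equal $-C^*Q$ and $D^*Q$, for a polynomial $Q$ with $Q(0)=0$. Since $\deg C^*=r$ or $\deg D^*=s$, $Q$ is constant, and so $v=0$. Thus the smallest singular value $\varsigma$ of the linear map $f$ is positive. It is continuous in $\theta^*$.

## III. The on-line algorithm

Choose $\rho\in(B^{1/s},1)$ and set

$$\kappa=B\rho^{-s}<1,\qquad K=\frac{A(r+1)\rho^{-r}}{1-\kappa},\qquad \eta=(1-B)^2 .$$

Let $Y_k=y_k^2$ for $k\ge1$ and $Y_k=0$ for $k\le0$. Define weights and normalized observations by

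$$g_k=1\ \ (k\le1),\qquad g_{k+1}=\rho g_k+1-\rho+Y_k,\qquad u_k=Y_k/g_k .$$

For all $k$, all $j\ge1$ and all $\theta\in\Theta$,

$$g_k\ge1,\qquad g_{k-j}\le\rho^{-j}g_k,\qquad Y_{k-j}\le\rho^{-j}g_k,\qquad \sum_{i=1}^s\beta_i\frac{g_{k-i}}{g_k}\le\kappa . \tag{4}$$

Write $[\,\cdot\,]_0^K$ for the projection onto $[0,K]$, and $a\wedge b=\min(a,b)$.

**The pilot recursion.** Start from any fixed $\theta_0\in\Theta$, with $R_0=I$ and $h_k=0$ for $k\le0$. For $k\ge1$ compute

$$\begin{aligned}
\Phi_k&=(Y_{k-1},\dots,Y_{k-r},h_{k-1},\dots,h_{k-s})^T,&\varphi_k&=(1,\Phi_k^T)^T/g_k,\\
R_k&=R_{k-1}+\varphi_k\varphi_k^T,& a_k&=\varphi_k^TR_k^{-1}\varphi_k,\\
h_k&=g_k\,[\varphi_k^T\theta_{k-1}]_0^K,&
\theta_k&=\theta_{k-1}+R_k^{-1}\varphi_k\big(u_k\wedge a_k^{-1/2}-\varphi_k^T\theta_{k-1}\big).
\end{aligned} \tag{5}$$

Let $\bar\beta_k=(\bar\beta_{k1},\dots,\bar\beta_{ks})$ be the $\beta$-part of the Euclidean projection of $\theta_{k-1}$ onto $\Theta$.

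**The instrumental variable recursion.** With zero values for $k\le0$, compute the filtered quantities

$$Z_k=1+\sum_j\bar\beta_{kj}Z_{k-j},\quad \Psi_k=\Phi_k+\sum_j\bar\beta_{kj}\Psi_{k-j},\quad \chi_k=\sum_j\bar\beta_{kj}(h_{k-j}+\chi_{k-j}). \tag{6}$$

Put $z_k=Z_k/g_k$ and $\psi_k=\Psi_k/g_k$. The instrument $\zeta_k$ is the residual of an LMS regression of $\psi_k$ on $z_k$:

$$\zeta_k=\psi_k-z_k\pi_k,\qquad \pi_{k+1}=\pi_k+\eta z_k\zeta_k,\qquad \pi_1=0. \tag{7}$$

Let $\iota_k=(z_k,\zeta_k^T)^T$. Starting from $S_0=I$ and $\vartheta_0=0$, compute

$$\begin{aligned}
w_k&=u_k\wedge\frac{k^{1/p}}{|\iota_k|}+\frac{\chi_k}{g_k},\qquad S_k=S_{k-1}+\zeta_k\psi_k^T,\\
\vartheta_k&=\vartheta_{k-1}+S_k^{-1}\zeta_k(w_k-\psi_k^T\vartheta_{k-1}).
\end{aligned} \tag{8}$$

The matrix $S_k$ is always invertible, by Lemma 7.1.

**The estimator.** Let $\hat\vartheta_n$ be the projection of $\vartheta_n$ onto the set of lag coefficients allowed by $\Theta$, and put

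$$\hat\alpha_{0,n}=\left[\frac{\sum_{k\le n}z_k(w_k-\psi_k^T\hat\vartheta_n)}{1+\sum_{k\le n}z_k^2}\right]_0^A,\qquad \hat\theta_n=(\hat\alpha_{0,n},\hat\vartheta_n). \tag{9}$$

Sums over $k\le n$ start at $k=1$. Formula (9) needs only three running sums. With rank-one updates of the inverses, the algorithm stores $O((r+s)^2)$ numbers and uses $O((r+s)^2)$ operations per step.

## IV. Truncated sums

From now on Conditions 2.1 and 2.2 are in force. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $r,s,A,B,\rho,p,M,\mu,\delta$, on an upper bound for $\mathrm E|X_0|^\delta$, and on lower bounds for $\alpha_0^*$ and $\varsigma$.

The quantities $g_k,\varphi_k,a_k,h_k,\bar\beta_k,z_k,\psi_k,\chi_k,\zeta_k$ are predictable. By (4) and induction,

$$|\varphi_k|+|\psi_k|\le C,\qquad 1\le Z_k\le(1-B)^{-1},\qquad \eta z_k^2\le1\qquad(k\ge1). \tag{10}$$

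Let $h_k^*=\alpha_0^*/(1-\sum_j\beta_j^*)$ for $k\le0$. Put

$$\Phi_k^*=(Y_{k-1},\dots,Y_{k-r},h^*_{k-1},\dots,h^*_{k-s})^T,\qquad h_k^*=\alpha_0^*+\Phi_k^{*T}\vartheta^* .$$

The second equation defines $h_k^*$ for $k\ge1$, and it also holds for $k\le0$. Write

$$m_k=\sigma_k^2/g_k,\qquad m_k^*=h_k^*/g_k,\qquad e_k=(h_k-h_k^*)/g_k .$$

Induction using (4) gives $0\le m_k^*\le K$. Hence $|e_k|\le K$ for all $k$.

The difference $\sigma_k^2-h_k^*$ is a function of $X_0$. For $k>r$ it satisfies the homogeneous recursion with coefficients $\beta_j^*$. Therefore $|\sigma_k^2-h_k^*|\le C_1(1+|X_0|)\rho^k$ for $k\ge1$, with some $C_1\ge1$. Fix an integer $x\ge1$ and let

$$\Omega_x=\{C_1(1+|X_0|)\le\rho^{-x}\}.$$

Then $P(\Omega_x^c)\le Ce^{-cx}$ by Markov's inequality, and on $\Omega_x$

$$|m_k-m_k^*|\le\rho^{k-x}\qquad(k\ge1). \tag{11}$$

Through Section VII, *we condition on $\mathcal F_0$ and assume that $\Omega_x$ occurs*. A statement holds *with high probability* if it fails with conditional probability at most $Ce^{-x}$.

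*Lemma 4.1:* Let $(\xi_k)$ be real and adapted, let $v_k\ge0$ be predictable, and let $t>0$ be a constant. Suppose that $|\xi_k|\le t$, $|\mathrm E_{k-1}\xi_k|\le tv_k$ and $\mathrm E_{k-1}\xi_k^2\le t^2v_k$. Then, with probability at least $1-2e^{-x}$,

$$\Big|\sum_{k\le n}\xi_k\Big|\le t\Big(x+2\sum_{k\le n}v_k\Big)\quad\text{for all }n .$$

*Proof:* Since $e^y\le1+y+y^2$ for $|y|\le1$, both sequences $\exp\sum_{k\le n}(\pm\xi_k/t-2v_k)$ are supermartingales. Apply the maximal inequality. ∎

*Lemma 4.2:* Let $\mathbf j_k$ be non-zero predictable vectors, and let $t_k$ be constants with $|\mathbf j_k|\le Ct_k$. Put $\tau_k=t_k/|\mathbf j_k|$ and

$$\xi_k=\mathbf j_k(u_k\wedge\tau_k-m_k^*),\qquad v_k=\tau_k^{-p}+(1\wedge\rho^{k-x}).$$

Then $|\xi_k|\le Ct_k$, $\ |\mathrm E_{k-1}\xi_k|\le Ct_kv_k$ and $\mathrm E_{k-1}|\xi_k|^2\le Ct_k^2v_k$.

*Proof:* The first bound is immediate. It implies the other two when $k\le x$, since then $v_k\ge1$.

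For $k>x$ we have $u_k=m_k\varepsilon_k^2$ with $m_k\le K+1$, so $\mathrm E_{k-1}u_k^p\le C$. Hence

$$|\mathrm E_{k-1}(u_k\wedge\tau_k)-m_k^*|\le C\tau_k^{1-p}+\rho^{k-x},\qquad \mathrm E_{k-1}(u_k\wedge\tau_k)^2\le C\tau_k^{2-p}.$$

Also $m_k^{*2}\le C\tau_k^{2-p}$, because $\tau_k\ge c$. Multiply by $|\mathbf j_k|=t_k/\tau_k$ and by its square, respectively. ∎

Note that $\sum_{k\ge1}(1\wedge\rho^{k-x})\le Cx$.

## V. Excitation

The following lemma takes the place of the ergodic theorem. It concerns differences of the regressors, because differencing removes the intercept.

*Lemma 5.1:* There is a constant $C_0$ such that for each $n\ge C_0x^2$, with probability at least $1-Ce^{-cn}$,

$$\sum_{k=2}^n\frac{(v^T(\Phi_k^*-\Phi_{k-1}^*))^2}{g_k^2}\ge cn|v|^2\quad\text{for all }v\in\mathbb R^{r+s}.$$

*Proof:* **Step 1: the weights are often comparable to the volatility.** Since $\sigma_k^2\ge\alpha_0^*$,

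$$G_k:=\mathrm E_{k-1}\frac{g_{k+1}}{g_k}=\rho+\frac{1-\rho}{g_k}+m_k\le\rho+\Big(1+\frac1{\alpha_0^*}\Big)m_k .$$

Let $\gamma=\frac14\log(1/\rho)$. Choose $\delta_1>0$ so that $m_k<\delta_1$ implies $\log G_k\le-2\gamma$, and let

$$\mathcal J=\{k:\ x<k\le n-l,\ m_k\ge\delta_1\}.$$

By (11), $\log G_k\le Cx$ for $k\le x$ and $\log G_k\le C$ for $k>x$.

The variable $g_{n-l+1}/\prod_{k\le n-l}G_k$ has mean 1, and $g_{n-l+1}\ge1$. Thus, with probability at least $1-e^{-\gamma n}$,

$$-\gamma n\le\sum_{k\le n-l}\log G_k\le Cx^2+C|\mathcal J|-2\gamma(n-l-x-|\mathcal J|).$$

For large $C_0$ this gives $|\mathcal J|\ge cn$.

**Step 2: the noise is spread out.** Condition 2.2 gives

$$\mathrm E_{k-1}(1-\varepsilon_k^2)_+=\mathrm E_{k-1}(\varepsilon_k^2-1)_+\ge\mu/2 .$$

So the event $\{\varepsilon_k^2\le1-\mu/4\}$ has conditional probability at least $\mu/4$. By Hölder's inequality, $\{\varepsilon_k^2\ge1\}$ has conditional probability at least $c$. Hence there is $c_0>0$ such that for every $\mathcal F_{k-1}$-measurable $\omega_k$,

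$$P(|\varepsilon_k^2-\omega_k|\ge\mu/8\mid\mathcal F_{k-1})\ge c_0 . \tag{12}$$

**Step 3: moving averages of $Y$.** Fix a unit vector $f\in\mathbb R^l$ and put $Q_t(f)=\sum_{j=1}^lf_jY_{t-j}/g_t$. Let $\epsilon\in(0,1)$ be a small constant, chosen below. Let $i$ be the first index with $|f_i|\ge\epsilon^{l-i}/\sqrt l$. Such an index exists, and $|f_j|\le\epsilon|f_i|$ for $j<i$. For $k\ge1$,

$$g_{k+i}Q_{k+i}(f)=f_i\sigma_k^2(\varepsilon_k^2-\omega_k)+\sum_{j<i}f_jY_{k+i-j}$$

with an $\mathcal F_{k-1}$-measurable $\omega_k$. Consider the event

$$\mathcal E_k=\Big\{|\varepsilon_k^2-\omega_k|\ge\mu/8,\ \ \max_{k\le t<k+l}\varepsilon_t^2\le2l/c_0\Big\}\in\mathcal F_{k+l-1}.$$

By (12) and Markov's inequality, $P(\mathcal E_k|\mathcal F_{k-1})\ge c_0/2$.

Suppose that $k\in\mathcal J$ and $\mathcal E_k$ occurs. Then $g_{k+i}\le C_2g_k$, where $C_2=(1+2l(K+1)/c_0)^l$. By (4),

$$|Q_{k+i}(f)|\ge|f_i|\Big(\frac{\delta_1\mu}{8C_2}-l\rho^{-l}\epsilon\Big)\ge c,$$

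once $\epsilon$ is fixed small enough, independently of $f$.

We have $\{k\in\mathcal J\}\in\mathcal F_{k-1}$ and $\mathrm E_{k-1}\exp(-1_{\mathcal E_k})\le e^{-c_0/4}$. Hence the product of $\exp(c_0/4-1_{\mathcal E_k})$, over the $k\in\mathcal J$ in one residue class modulo $l$, has mean at most 1. Apply Markov's inequality to each class. For any $c'>0$, with probability at least $1-le^{-c'n}$,

$$\sum_{k\in\mathcal J}1_{\mathcal E_k}\ge\frac{c_0}4|\mathcal J|-lc'n .$$

Take $c'$ small and use Step 1. Then $\sum_{t\le n}Q_t(f)^2\ge cn$ with probability at least $1-Ce^{-cn}$, with constants independent of $f$.

By (4), the map $f\mapsto(n^{-1}\sum_{t\le n}Q_t(f)^2)^{1/2}$ has a deterministic Lipschitz constant. A union bound over a fixed finite net of the unit sphere therefore gives, with probability at least $1-Ce^{-cn}$,

$$\sum_{t\le n}Q_t(f)^2\ge cn|f|^2\quad\text{for all }f\in\mathbb R^l. \tag{13}$$

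**Step 4: the regressors.** Let $d_k=v^T(\Phi_k^*-\Phi^*_{k-1})$, which vanishes for $k\le1$. Reading $\lambda$ as the backward shift, we have $D^*h^*=\alpha_0^*+C^*Y$. So (3) gives

$$d_t-\sum_j\beta_j^*d_{t-j}=g_tQ_t(f(v)).$$

Hence $\sum_{t\le n}Q_t(f(v))^2\le(1+\kappa)^2\sum_{t\le n}d_t^2/g_t^2$. Now use (13) and $|f(v)|\ge\varsigma|v|$. ∎

## VI. Convergence of the pilot recursion

Put

$$V_n=(\theta_n-\theta^*)^TR_n(\theta_n-\theta^*),\qquad \Lambda_n=n^{1-p/2}\log(en),\qquad H_n=x^2+\Lambda_n^2 .$$

*Proposition 6.1:* There is $c_1>0$ such that, with high probability, the following hold for all $n\ge1$ and all $v$:

$$V_n+\sum_{k\le n}e_k^2\le CH_n, \tag{14}$$

$$\sum_{k=2}^n\frac{(v^T(\Phi_k-\Phi_{k-1}))^2}{g_k^2}\ge cn|v|^2\quad\text{if }H_n\le c_1n, \tag{15}$$

$$|\bar\beta_{n+1}-\beta^*|^2\le CH_n/n . \tag{16}$$

*Proof:* Define

$$\nu_k=u_k\wedge a_k^{-1/2}-m_k^*,\qquad \Delta_k=\varphi_k^T(\theta_{k-1}-\theta^*),$$

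$$b_k=\varphi_k^T\theta^*-m_k^*=\sum_j\beta_j^*\frac{g_{k-j}}{g_k}e_{k-j}.$$

Then $|b_k|\le K$. Since $\sum_j\beta_j^*\rho^{-j}\le\kappa$, Minkowski's inequality gives the small-gain bound

$$\sum_{k\le n}b_k^2\le\kappa^2\sum_{k\le n}e_k^2+sK^2 . \tag{17}$$

The error of the unclipped prediction is $\tilde e_k=\varphi_k^T\theta_{k-1}-m_k^*=\Delta_k+b_k$. As $m_k^*\in[0,K]$, we have $|e_k|\le|\tilde e_k|\wedge K$.

Substituting (5) into $V_k$ yields

$$\begin{aligned}V_k-V_{k-1}&=(\nu_k-b_k)^2-(1-a_k)(\nu_k-\tilde e_k)^2\\&=b_k^2-(1-a_k)\tilde e_k^2+\xi_k^2+2\Gamma_k\xi_k,\end{aligned}$$

where $\xi_k=\sqrt{a_k}\,\nu_k$ and $\Gamma_k=((1-a_k)\Delta_k-a_kb_k)/\sqrt{a_k}$.

We have $\varphi_k^TR_{k-1}^{-1}\varphi_k=a_k/(1-a_k)$. By the Cauchy–Schwarz inequality, $|\Gamma_k|\le U_{k-1}$, where $U_k=K+\max_{0\le j\le k}\sqrt{V_j}$. Also $(1-a_k)\tilde e_k^2\ge e_k^2-K^2a_k$. Summing and using (17),

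$$V_n+(1-\kappa^2)\sum_{k\le n}e_k^2\le C+K^2\sum_{k\le n}a_k+\sum_{k\le n}\xi_k^2+2\sum_{k\le n}\Gamma_k\xi_k . \tag{18}$$

Since $1-a_k=\det R_{k-1}/\det R_k$, (10) gives $\sum_{k\le n}a_k\le\log\det R_n\le C\log(en)$. By Hölder's inequality, $\sum_{k\le n}a_k^{p/2}\le C\Lambda_n$.

Apply Lemma 4.2 with $\mathbf j_k=\sqrt{a_k}$ and $t_k=1$. Then apply Lemma 4.1 to $\xi_k^2$ and to $\Gamma_k\xi_k/U_{k-1}$. With high probability, for all $n$,

$$\sum_{k\le n}\xi_k^2+\Big|\sum_{k\le n}\frac{\Gamma_k\xi_k}{U_{k-1}}\Big|\le C(x+\Lambda_n).$$

The sequences $U_k$ and $\Lambda_k$ are non-decreasing, so summation by parts gives $|\sum_{k\le n}\Gamma_k\xi_k|\le CU_n(x+\Lambda_n)$. The right side of (18) is thus at most $CU_n(x+\Lambda_n)$. Taking the maximum over times up to $n$ gives $U_n^2\le CU_n(x+\Lambda_n)$. Hence $U_n\le C(x+\Lambda_n)$, and (14) follows.

By a union bound, the conclusion of Lemma 5.1 holds with high probability for all $n\ge C_0x^2$ simultaneously. By (4) and (14),

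$$\sum_{k=2}^n\frac{|\Phi_k-\Phi_k^*|^2+|\Phi_{k-1}-\Phi_{k-1}^*|^2}{g_k^2}\le CH_n .$$

This proves (15) for a sufficiently small $c_1\le1/C_0$.

Finally, let $v$ consist of the last $r+s$ coordinates of $\theta_n-\theta^*$. Then

$$\frac{v^T(\Phi_k-\Phi_{k-1})}{g_k}=(\theta_n-\theta^*)^T\Big(\varphi_k-\frac{g_{k-1}}{g_k}\varphi_{k-1}\Big),$$

so the left side of (15) is at most $CV_n$. If $H_n\le c_1n$, this gives $|v|^2\le CH_n/n$. Projection does not increase the error, so (16) follows. If $H_n>c_1n$, then (16) holds because $\Theta$ is bounded. ∎

## VII. The instrumental variable recursion

*Lemma 7.1:* On every trajectory, $S_n$ is invertible and

$$\sum_{k\le n}|\iota_k|^2\le Cn,\qquad \Big|\sum_{k\le n}z_k\zeta_k\Big|\le C\sqrt n .$$

On the event of Proposition 6.1, $\|S_n^{-1}\|\le C/n$ whenever $H_n\le c_1n$.

*Proof:* From (7) and $\eta z_k^2\le1$,

$$(v^T\pi_{k+1})^2-(v^T\pi_k)^2\le\eta\big[2(v^T\zeta_k)(v^T\psi_k)-(v^T\zeta_k)^2\big].$$

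Summation gives

$$\eta^{-1}(v^T\pi_{n+1})^2+\sum_{k\le n}(v^T\zeta_k)^2\le2\sum_{k\le n}(v^T\zeta_k)(v^T\psi_k)=2v^T(S_n-I)v . \tag{19}$$

In particular $v^TS_nv\ge|v|^2$, so $S_n$ is invertible. By $2ab\le a^2/2+2b^2$ and (10), the left side of (19) is at most $Cn|v|^2$. Since $\sum_{k\le n}z_k\zeta_k=\pi_{n+1}/\eta$, both displayed bounds follow.

Set $\zeta_k=\pi_k=0$ for $k\le0$, and insert $\Psi_k=g_k\zeta_k+Z_k\pi_k$ into (6). For $k\ge1$ this gives

$$\Phi_k-\pi_k=g_k\zeta_k-\sum_j\bar\beta_{kj}\big[g_{k-j}\zeta_{k-j}+Z_{k-j}(\pi_{k-j}-\pi_k)\big].$$

Moreover $|v^T(\pi_{k+1}-\pi_k)|\le|v^T\zeta_k|$. By (4) and (10), for $k\ge2$,

$$\frac{|v^T(\Phi_k-\Phi_{k-1})|}{g_k}\le C\sum_{j=0}^{s+1}|v^T\zeta_{k-j}| .$$

So (15) and (19) give $v^TS_nv\ge cn|v|^2$ for all $v$, and hence $\|S_n^{-1}\|\le C/n$. ∎

Define the truncated noise and the linearization error by

$$\nu_k'=u_k\wedge\frac{k^{1/p}}{|\iota_k|}-m_k^*,\qquad \varrho_k=\frac{h_k^*+\chi_k-\alpha_0^*Z_k-\Psi_k^T\vartheta^*}{g_k}.$$

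Then

$$w_k=\alpha_0^*z_k+\psi_k^T\vartheta^*+\nu_k'+\varrho_k . \tag{20}$$

*Lemma 7.2:* On the event of Proposition 6.1, $\sum_{k\le n}\varrho_k^2\le C(x^2+n^{2/p-1})$ for all $n$.

*Proof:* We have $h_k^*=\alpha_0^*+\Phi_k^T\vartheta^*-\sum_j\beta_j^*g_{k-j}e_{k-j}$. Together with (6), this gives the exact recursion

$$g_k\varrho_k=\sum_j\bar\beta_{kj}g_{k-j}\varrho_{k-j}+\sum_j(\bar\beta_{kj}-\beta_j^*)g_{k-j}e_{k-j}\qquad(k\ge1),$$

with $|\varrho_k|\le K$ for $k\le0$. Put $d_k=|\bar\beta_k-\beta^*|\sum_{j=1}^s|e_{k-j}|$. Then $|\varrho_k|\le\kappa\max_{1\le j\le s}|\varrho_{k-j}|+Cd_k$, and induction gives

$$|\varrho_k|\le K\kappa^{k/s}+C\sum_{i=1}^k\kappa^{(k-i)/s}d_i .$$

Therefore $\sum_{k\le n}\varrho_k^2\le C+C\sum_{k\le n}d_k^2$.

By (14) and $\Lambda_k^2\le Ck$, the indices $k\le x^2$ contribute at most $Cx^2$. Now take a block $J<k\le2J$ with $J=2^ix^2<n$, $i\ge0$. By (14) and (16) it contributes at most

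$$CH_{2J}^2/J\le Cx^4/J+CJ^{3-2p}\log^4(eJ).$$

The first terms sum to at most $Cx^2$. Since

$$3-2p=\Big(\frac2p-1\Big)-\frac{2(p-1)^2}p$$

and $p>1$, the second terms sum to at most $Cn^{2/p-1}$. ∎

*Lemma 7.3:* For each $N\ge1$, with high probability, $\max_{n\le2N}|\sum_{k\le n}\iota_k\nu_k'|\le CxN^{1/p}$.

*Proof:* By Lemma 7.1, $|\iota_k|\le C\sqrt k\le Ck^{1/p}$ and $\sum_{k\le n}|\iota_k|^p\le Cn$. So Lemma 4.2 applies with $\mathbf j_k=\iota_k$ and $t_k=k^{1/p}$.

For $k\le2N$, each coordinate of $\iota_k\nu_k'$ satisfies the assumptions of Lemma 4.1, with $t=Ct_{2N}$ and with $v_k$ replaced by $v_kt_k/t_{2N}$. Splitting the sum into dyadic blocks,

$$\sum_{k\le2N}\frac{v_kt_k}{t_{2N}}\le Cx+\frac1{t_{2N}}\sum_{k\le2N}k^{1/p-1}|\iota_k|^p\le Cx .$$

The claim follows from Lemma 4.1. ∎

The last lemma is needed only for the intercept. Its constants may depend on the model.

*Lemma 7.4:* Under Condition 2.3, for each $N\ge1$, with high probability, $\sum_{k\le N}z_k^2\ge cN-Cx$.

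*Proof:* We first show that for some $\delta'\in(0,1]$ and $\gamma\in(0,1)$,

$$\mathrm E_k|X_{k+j}|^{\delta'}\le C\gamma^j|X_k|^{\delta'}+C\qquad(k,j\ge0). \tag{21}$$

In case (a), $\mathrm E_{k-1}\mathbf A_k$ is a constant matrix whose $\max(r,s)$-th power is a contraction in the maximum norm. Since $X_k$ is non-negative, (21) holds with $\delta'=1$.

In case (b), some product $\mathbf A_{j_0}\cdots\mathbf A_1$ has an integrable norm whose logarithm has negative mean. Hence $\mathrm E\|\mathbf A_{j_0}\cdots\mathbf A_1\|^{\delta'}<1$ for small $\delta'$, as in [2]. By independence, $\mathrm E\|\mathbf A_j\cdots\mathbf A_1\|^{\delta'}\le C\gamma^j$. Then (21) follows from the subadditivity of $t\mapsto t^{\delta'}$.

Put $W_k=g_k^{\delta'}+|X_k|^{\delta'}\ge1$. We have

$$g_{k+L}\le\rho^Lg_k+1+\sum_{j=0}^{L-1}\rho^{L-1-j}|X_{k+j}|.$$

So (21) gives $\mathrm E_kW_{k+L}\le W_k/2+C_3$ for a large fixed $L$ and some $C_3\ge1$.

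Let $N'=\lfloor N/L\rfloor$. The product $\prod_{i=1}^{N'}W_{iL}/(W_{(i-1)L}/2+C_3)$ has mean at most 1, and $W_0\le e^{Cx}$ on $\Omega_x$. Hence, with high probability,

$$\prod_{i=1}^{N'}\frac{W_{iL}}{W_{iL}/2+C_3}\le e^{Cx}.$$

Every factor is at least $1/(C_3+1/2)$, and it is at least $3/2$ if $W_{iL}\ge6C_3$. So at least $cN-Cx$ of the indices satisfy $W_{iL}<6C_3$. For each of them, $z_{iL}\ge1/g_{iL}\ge c$. ∎

## VIII. The convergence theorem

Probabilities in the following statement are unconditional.

*Theorem 8.1:* Assume Conditions 2.1 and 2.2, and consider the algorithm (5)–(9) with any $\theta_0\in\Theta$.

(i) There is a constant $C$ such that for all $N\ge1$ and all real $x\ge1$,

$$P\Big(\max_{N\le n\le2N}|\hat\vartheta_n-\vartheta^*|>Cx\,N^{-(1-1/p)}\Big)\le Ce^{-x}. \tag{22}$$

Consequently, for all $n\ge1$ and $q\ge1$,

$$\mathrm E^{1/q}|\hat\vartheta_n-\vartheta^*|^q\le Cq\,n^{-(1-1/p)},$$

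and $|\hat\vartheta_n-\vartheta^*|=O(n^{-(1-1/p)}\log\log n)$ with probability 1. The constant is uniform over compact sets of parameters satisfying Condition 2.1. It depends on the noise and the initial state only through $p,M,\mu,\delta$ and a bound on $\mathrm E|X_0|^\delta$.

(ii) If Condition 2.3 also holds, the same three bounds hold for $|\hat\theta_n-\theta^*|$, with a constant depending on the model.

*Proof:* Take $x$ to be an integer and work conditionally on $\mathcal F_0$, on $\Omega_x$.

Suppose first that $H_n>c_1n$ for some $n\in[N,2N]$. Since $\Lambda_n^2=o(n)$, this forces $x\ge c\sqrt N$. Then $xN^{1/p-1}\ge c$, and the bounds on the errors are trivial because $\Theta$ is bounded. So assume that $H_n\le c_1n$ throughout $[N,2N]$.

From (8), $S_n\vartheta_n=\sum_{k\le n}\zeta_kw_k$. By (20),

$$S_n(\vartheta_n-\vartheta^*)=-\vartheta^*+\alpha_0^*\sum_{k\le n}z_k\zeta_k+\sum_{k\le n}\zeta_k\nu_k'+\sum_{k\le n}\zeta_k\varrho_k .$$

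With high probability, the following bounds hold for all $n\in[N,2N]$.

- The first sum is at most $C\sqrt N$ in norm, by Lemma 7.1.
- The second is at most $CxN^{1/p}$, by Lemma 7.3.
- The third is at most $C\sqrt N(x+N^{1/p-1/2})\le CxN^{1/p}$, by the Cauchy–Schwarz inequality and Lemmas 7.1 and 7.2.

Since $\|S_n^{-1}\|\le C/N$, we obtain $|\hat\vartheta_n-\vartheta^*|\le|\vartheta_n-\vartheta^*|\le CxN^{1/p-1}$.

For the intercept, (9) and (20) give

$$\Big(1+\sum_{k\le n}z_k^2\Big)|\hat\alpha_{0,n}-\alpha_0^*|\le\alpha_0^*+\Big|\sum_{k\le n}z_k(\nu_k'+\varrho_k)\Big|+Cn|\hat\vartheta_n-\vartheta^*| .$$

By the same lemmas, the right side is at most $CxN^{1/p}$. Under Condition 2.3, Lemma 7.4 shows that, with high probability, the first factor on the left is at least $cN$ whenever $x\le c'N$, for a small $c'>0$. If $x>c'N$, the bound is again trivial.

Adding $P(\Omega_x^c)$, the total probability of failure is at most $Ce^{-cx}$. Rescaling $x$ gives (22) and its analogue in (ii). The moment bound follows by integrating the tail. The almost sure bound follows from the Borel–Cantelli lemma with $N=2^j$ and $x=2\log j$. Uniformity follows from the list of dependencies in Section IV and the continuity of $\varsigma$. ∎

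*Remark 8.1:* For GARCH$(1,1)$, condition (2) reads $\mathrm E(\alpha_1^*\varepsilon_1^2+\beta_1^*)^q<1$. The example simulated in [13] has Gaussian noise and $(\alpha_1^*,\beta_1^*)=(0.2,0.7)$. There the left side is about $4.7$ already for $q=6$. Theorem 8.1(ii) with $p=2$ covers this example. It covers every identifiable strictly stationary model in $\Theta$ whose i.i.d. noise has a finite fourth moment and a non-constant square. It gives the rate $n^{-1/2}$ for the whole parameter in every $L_q$, even when $\mathrm Ey_n^2=\infty$.

*Remark 8.2:* The uniformity in (i) holds across the boundary of the stationarity region. Some extra assumption is needed in (ii), since the intercept of an explosive Gaussian GARCH$(1,1)$ model cannot be estimated consistently [11].

*Remark 8.3:* The theorem concerns the recursion (5)–(9). It makes no assertion about the gradient recursion of [13]. We also do not claim that $\hat\theta_n$ attains the asymptotic variance of the quasi-maximum likelihood estimator. The optimality shown below is that of the rate.

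## IX. A lower bound

We adapt the two-point construction used for heavy-tailed means in [5], [9].

*Theorem 9.1:* Let $p\in(1,2]$ and $X_0=0$. Let $\theta^*$ satisfy Condition 2.1, with $\alpha_i^*<A$ for $0\le i\le r$. Consider the models whose parameter lies in a given neighbourhood of $\theta^*$ in $\Theta$, and whose noise is i.i.d., symmetric, and satisfies Condition 2.2 with $M=4$ and $\mu=1/2$. There is $c>0$ such that, for all large $n$, every estimator $\tilde\vartheta$ based on $y_1,\dots,y_n$ satisfies

$$\sup\mathrm E|\tilde\vartheta-\vartheta|\ge c\,n^{-(1-1/p)},$$

where the supremum is over these models and $\vartheta$ is the true vector of lag coefficients.

*Proof:* The first model has parameter $\theta^*$ and standard normal noise $\varepsilon_k$. Put

$$\gamma_n=\frac{1-n^{1/p-1}}{1-1/n},$$

so that $1-\gamma_n\sim n^{1/p-1}$. In the second model every $\alpha_i^*$, $0\le i\le r$, is divided by $\gamma_n$, and $\beta^*$ is unchanged. Its noise $\varepsilon_k'$ equals $\sqrt{\gamma_n}\,\varepsilon_k$ with probability $1-1/n$. Otherwise it equals $\pm n^{1/(2p)}$, with a random sign.

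We have $\mathrm E\varepsilon_k'^2=1$ and $\mathrm E|\varepsilon_k'|^{2p}\le3+1$. Also $\mathrm E|\varepsilon_k'^2-1|\to\mathrm E|\varepsilon_k^2-1|>1/2$. So both models are admissible for large $n$. Since $C^*\ne0$, their lag coefficients satisfy $|\vartheta'-\vartheta^*|\ge cn^{1/p-1}$.

With probability $(1-1/n)^n\ge1/4$, no exceptional value occurs up to time $n$. On that event induction gives $\sigma_k'^2=\sigma_k^2/\gamma_n$ and $y_k'=y_k$ for $k\le n$. Hence the laws of the two samples satisfy $P'\ge P/4$, and

$$\mathrm E|\tilde\vartheta-\vartheta^*|+\mathrm E'|\tilde\vartheta-\vartheta'|\ge\tfrac14|\vartheta'-\vartheta^*| . \qquad ∎$$

Together with the uniformity in Theorem 8.1(i), this shows that $n^{-(1-1/p)}$ is the minimax rate for the lag coefficients in every $L_q$, among on-line and off-line estimators alike. In particular, a bound on a noise moment of order less than four does not allow a uniform rate $n^{-1/2}$.

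## References

[1] A. Aknouche and H. Guerbyenne (2006). Recursive estimation of GARCH models, *Communications in Statistics – Simulation and Computation* 35: 925–938.

[2] I. Berkes, L. Horváth and P. Kokoszka (2003). GARCH processes: structure and estimation, *Bernoulli* 9: 201–227.

[3] T. Bollerslev (1986). Generalized autoregressive conditional heteroskedasticity, *Journal of Econometrics* 31: 307–327.

[4] P. Bougerol and N. Picard (1992). Stationarity of GARCH processes and of some nonnegative time series, *Journal of Econometrics* 52: 115–127.

[5] S. Bubeck, N. Cesa-Bianchi and G. Lugosi (2013). Bandits with heavy tail, *IEEE Trans. Information Theory* 59: 7711–7717.

[6] N.H. Chan and C.T. Ng (2009). Statistical inference for non-stationary GARCH(p,q) models, *Electronic Journal of Statistics* 3: 956–992.

[7] T. Cipra and R. Hendrych (2018). Robust recursive estimation of GARCH models, *Kybernetika* 54: 1138–1155.

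[8] Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy (2018). Accurate inference for adaptive linear models, *Proc. 35th International Conference on Machine Learning*.

[9] L. Devroye, M. Lerasle, G. Lugosi and R.I. Oliveira (2016). Sub-Gaussian mean estimators, *Annals of Statistics* 44: 2695–2725.

[10] R.F. Engle (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation, *Econometrica* 50: 987–1007.

[11] C. Francq and J.-M. Zakoïan (2012). Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models, *Econometrica* 80: 821–861.

[12] L. Gerencsér and Zs. Orlovits (2012). Real time estimation of stochastic volatility processes, *Annals of Operations Research* 200: 223–246.

[13] L. Gerencsér, Zs. Orlovits and B. Torma (2010). Recursive estimation of GARCH processes, *Proc. 19th International Symposium on Mathematical Theory of Networks and Systems*, Budapest.

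[14] B. Hassibi, A.H. Sayed and T. Kailath (1996). $H^\infty$ optimality of the LMS algorithm, *IEEE Trans. Signal Processing* 44: 267–280.

[15] R. Hendrych and T. Cipra (2018). Self-weighted recursive estimation of GARCH models, *Communications in Statistics – Simulation and Computation* 47: 315–328.

[16] B.M. Kandji (2023). Exponential control of the trajectories of iterated function systems with application to semi-strong GARCH(P,Q) models, *Journal of Applied Probability* 60.

[17] T.L. Lai and C.Z. Wei (1986). Extended least squares and their applications to adaptive control and prediction in linear systems, *IEEE Trans. Automatic Control* 31: 898–906.

[18] S. Ling (2007). Self-weighted and local quasi-maximum likelihood estimators for ARMA-GARCH/IGARCH models, *Journal of Econometrics* 140: 849–873.

[19] O. Linton, J. Pan and H. Wang (2010). Estimation for a nonstationary semi-strong GARCH(1,1) model with heavy-tailed errors, *Econometric Theory* 26: 1–28.

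[20] L. Ljung (1977). On positive real transfer functions and the convergence of some recursive schemes, *IEEE Trans. Automatic Control* 22: 539–551.

[21] L. Ljung and T. Söderström (1983). *Theory and Practice of Recursive Identification*, MIT Press.

[22] V. Solo (1979). The convergence of AML, *IEEE Trans. Automatic Control* 24: 958–962.

[23] J. Wang, Y.-J. Zhang, P. Zhao and Z.-H. Zhou (2025). Heavy-tailed linear bandits: Huber regression with one-pass update, arXiv:2503.00419.

[24] N. Werge and O. Wintenberger (2022). AdaVol: an adaptive recursive volatility prediction method, *Econometrics and Statistics* 23: 19–35.
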